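\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\AUC}{\mathrm{AUROC}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sentence Complexity of Mixed Text Detection:\\ A Short Proof and a Sharper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A machine-generated text may contain sentences that are distributed like human writing. Wu, Cheung, Han, and Lian bound the number of sentences with which the best detector reaches a given AUROC on such texts, allowing the sentences to be dependent. Bounds of this kind have rested on a concentration inequality for dependent variables. We show that none is needed. When the human and machine distributions are compared after the same history, their dependence terms are equal and cancel. The theorem then follows from the Cauchy--Schwarz inequality and a one-line recursion. The argument also saves a factor $1/(1-\alpha)$ in the first term of the bound and a factor $1/\delta$ in the second, where $\alpha$ is the human-like proportion and $\delta$ is the total variation distance between the sentence distributions.
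\end{abstract}

\begin{IEEEkeywords}
Machine-generated text detection, sentence complexity, Hellinger affinity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{arge} language models write so fluently that a single sentence says little about its author. A basic problem in detecting machine-generated texts (MGTs) is therefore how many sentences a detector should read. Chakraborty et al.\ \cite{chak} studied this problem for purely machine-like texts. Wu et al.\ \cite{wu} extended their result to mixed texts, in which a proportion $\alpha$ of the sentences is human-like.

Let the human and machine sentence distributions be at total variation distance $\delta>0$. Let the text consist of $L$ independent sequences, the $j$-th having $c_j$ sentences and dependence strength $\rho_j$. For a target AUROC $\epsilon\in(0,1)$, write
\[
\gamma=(1-\alpha)\delta,\quad \ell=\ln\frac1{1-\epsilon},\quad R=\sum_{j=1}^L(c_j-1)\rho_j .
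\]
The main theorem of Wu et al.\ \cite[Theorem 1]{wu} gives the sentence complexity of the best detector as $n=\Omega(N)$, where
\begin{equation}\label{eq:N}
N=\frac{\ell}{\gamma^2}+\frac{R}{\gamma}+\Big(\frac{R\,\ell}{\gamma^3}\Big)^{1/2}.
\end{equation}
Like its predecessor in \cite{chak}, this is a possibility result: $n\ge CN$ sentences suffice, for an absolute constant $C$. We ask three questions about it.
\begin{itemize}[leftmargin=*]
\item \textbf{RQ1}: How much evidence does one sentence carry when it depends on earlier ones?
\item \textbf{RQ2}: Can this evidence be accumulated without a concentration inequality?
\item \textbf{RQ3}: What remains true if the positions of the human-like sentences are unknown, or if $\Omega$ is read as a necessary condition?
\end{itemize}

The paper contributes the following answers.
\begin{itemize}[leftmargin=*]
\item \textbf{We observe that the dependence terms cancel (RQ1, Section \ref{sec:model}).} At a machine position with dependence strength $\rho$, the two conditional distributions are at distance at least $(1-\rho)\delta$ after every common history.
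\item \textbf{We give a short proof of a stronger theorem (RQ2, Sections \ref{sec:principle} and \ref{sec:inst}).} It takes three elementary steps and a substitution, and it yields $C=2$.
\item \textbf{We treat the other readings of the statement (RQ3, Section \ref{sec:analysis}).} With unknown positions, $C=4$ works. As a necessary condition, $n=\Omega(N)$ holds for $\delta<1$ with a constant that depends on $\alpha$ and the distributions, and it is false with an absolute constant. The main proof uses neither addition.
\end{itemize}

\section{Related Work}

The relevant arguments fall into two groups, concentration-based and affinity-based.

Concentration-based arguments show that a statistic of the text stays near its mean under each hypothesis. The closest works are \cite[Theorem 2]{chak}, which is the case $\alpha=0$, and \cite{wu}. Their route is to count the sentences in a distinguishing set, control both tails of the count by Dhurandhar's inequality for dependent data \cite{dhur}, deduce a total variation bound for whole texts, convert it to AUROC through the bound of \cite{sada}, and solve a quadratic inequality in $n$.\footnote{We did not have access to the supplement of \cite{wu}. This outline rests on the main texts of \cite{wu,chak} and on our recollection of the appendix of \cite{chak}. None of our proofs depends on it.} In a different model, Li et al.\ \cite{li} determine when Markov sources remain asymptotically distinguishable under contamination.

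Affinity-based arguments track the Hellinger (or Bhattacharyya) affinity of the two distributions. All the tools we take from this line are known. The formula for the optimal AUROC appears in \cite[Proposition 5]{hajek}, and AUROC bounds in terms of the affinity go back at least to Shapiro \cite{shapiro}. The comparison with total variation is Le Cam's inequality \cite[Section 2.4]{tsy}. Multiplying affinities is Kakutani's method \cite{kak}, whose conditional form is standard \cite[Chapter IV]{js} and was recently used for watermarked mixed-source text by Blanchet et al.\ \cite{blanchet}. Our contribution is to notice that the dependence model of \cite{chak,wu} fits these tools exactly. We prove every one of them that we use.

\section{Shared Histories Make the Analysis Easier}\label{sec:model}

This section fixes the model, exhibits the cancellation, and states the resulting bound.

\subsection{Formalization of Mixed Text Detection}

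\textbf{Text Data Definition}. Let $m$ and $h$ be the machine and human distributions on a countable sentence space $\mathcal S$. (For densities, replace sums by integrals.) Put $A=\{s:m(s)>h(s)\}$, so that
\[
m(A)-h(A)=TV(m,h)=\delta .
\]
A text $S=(s_1,\dots,s_n)$ has distribution $H$ if it is human-written and $M$ if it is machine-generated. Under $H$, every sentence has source $h$. Under $M$, sentence $i$ has source $m_i$, where $m_i=m$ on a fixed set $I$ of $(1-\alpha)n>0$ positions and $m_i=h$ elsewhere. In \cite{wu}, $I$ consists of the first $(1-\alpha)n$ positions.

\textbf{Dependence Definition}. In \cite{chak,wu}, the sentences $T_1,T_2,\dots$ of a sequence of strength $\rho\in[0,1]$ satisfy, for $k\ge2$,
\begin{equation}\label{eq:dep}
\E[T_k\mid T_1,\dots,T_{k-1}]=\rho\,\frac{\sum_{t<k}T_t}{k-1}+(1-\rho)\E[T_k].
\end{equation}
Sentences must be represented by vectors for this to make sense. We use indicator (one-hot) vectors, so that \eqref{eq:dep} applies to the indicator of any set of sentences and $\rho=0$ is the IID setting, as both papers stipulate. A convention of this kind is unavoidable: the counting proof also applies \eqref{eq:dep} to an indicator, and for an arbitrary embedding the theorem is false (Supplementary Material, Part C).

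Set $r_i=\rho_j$ if sentence $i$ belongs to sequence $j$ and is not its first sentence, and $r_i=0$ otherwise. Thus $\sum_i r_i=R$. For a history $u=(s_1,\dots,s_{i-1})$, write $M(u)$ for its probability and $M(\cdot\mid u)$ for the distribution of the next sentence, and likewise for $H$. Let $a_i(u)$ be the fraction of the earlier sentences in the sequence of $i$ that lie in $A$ (zero if there are none). Since the sequences are independent, \eqref{eq:dep} gives
\begin{equation}\label{eq:model}
\begin{aligned}
M(A\mid u)&=r_i\,a_i(u)+(1-r_i)\,m_i(A),\\
H(A\mid u)&=r_i\,a_i(u)+(1-r_i)\,h(A),
\end{aligned}
\end{equation}
each for histories of positive probability. The main proof uses nothing about the model except \eqref{eq:model}.

\textbf{Problem Definition}. For independent texts $S\sim M$ and $S'\sim H$, a detector $f$ has
\[
\AUC(f)=\Pr[f(S)>f(S')]+\tfrac12\Pr[f(S)=f(S')].
\]
The best possible detector ranks texts by likelihood ratio. We write it as $f^*=M/(M+H)$, ignoring texts that are impossible under both distributions.

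\subsection{Cancellation of the Dependence Term}

Subtract the two lines of \eqref{eq:model} at the \emph{same} history $u$. The term $r_ia_i(u)$ disappears, and for $i\in I$ we obtain
\begin{equation}\label{eq:cancel}
M(A\mid u)-H(A\mid u)=(1-r_i)\,\delta .
\end{equation}
Each machine position thus supplies a guaranteed amount of evidence, whatever came before it. This leads to the following form of the theorem of Wu et al.

\begin{theorem}[\textbf{Sentence Complexity with Dependent Sentences}]\label{thm:main}
Under \eqref{eq:model},
\begin{equation}\label{eq:product}
1-\AUC(f^*)\le\frac12\prod_{i\in I}\big(1-(1-r_i)^2\delta^2\big).
\end{equation}
Consequently, $\AUC(f^*)\ge\epsilon$ whenever
\begin{equation}\label{eq:n}
n\ge\frac{\ell}{(1-\alpha)\delta^2}+\frac{2R}{1-\alpha},
\end{equation}
and in particular whenever $n\ge2N$.
\end{theorem}

The proof occupies Sections \ref{sec:principle} and \ref{sec:inst}. Taking $\alpha=0$ recovers \cite[Theorem 2]{chak}, and taking $R=0$ gives the IID result. The product bound also covers cases that \eqref{eq:N} does not. The condition $n\ge N$ cannot hold once $R>\gamma n$. Yet if all $\rho_j\le\rho<1$, then \eqref{eq:product} shows that $n\ge\ell/((1-\alpha)(1-\rho)^2\delta^2)$ suffices, however long the sequences are.

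\section{Proposed Proof}

We first turn sentence-level gaps into an AUROC bound for arbitrary text distributions, and then insert the gap \eqref{eq:cancel}.

\subsection{Sentence-by-sentence Affinity Principle}\label{sec:principle}

The affinity of two distributions $p,q$ is
\[
B(p,q)=\sum\nolimits_x\sqrt{p(x)q(x)} .
\]

\begin{lemma}[\textbf{From Sentence Gaps to AUROC}]\label{lem}
Let $M,H$ be distributions on $\mathcal S^n$ and let $d_1,\dots,d_n\in[0,1]$. Suppose that $TV(M(\cdot\mid u),H(\cdot\mid u))\ge d_i$ for every $i$ and every history $u$ of length $i-1$ with $M(u)H(u)>0$. Then
\[
1-\AUC(f^*)\le\frac12B(M,H)^2\le\frac12\prod_{i=1}^n(1-d_i^2).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: AUROC.} We have $f^*(S)<f^*(S')$ exactly when $M(S)H(S')<M(S')H(S)$. So, of the two orderings of a pair of texts, the less probable one is misranked, and ties count one half. Hence
\begin{multline}\label{eq:auc}
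1-\AUC(f^*)\\
=\frac12\sum_{S,S'}\min\{M(S)H(S'),\,M(S')H(S)\}.
\end{multline}
Since $\min\{x,y\}\le\sqrt{xy}$, this is at most $\frac12B(M,H)^2$.

\emph{Step 2: one sentence.} For any distributions $p,q$, write $pq=\min\{p,q\}\max\{p,q\}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lecam}
\begin{aligned}
B(p,q)^2&\le\sum\min\{p,q\}\cdot\sum\max\{p,q\}\\
&=\big(1-TV(p,q)\big)\big(1+TV(p,q)\big).
\end{aligned}
\end{equation}

\emph{Step 3: the whole text.} Let $B_i$ be the affinity between the distributions of the first $i$ sentences, so that $B_0=1$ and $B_n=B(M,H)$. Summing over the last sentence first gives
\begin{equation}\label{eq:rec}
B_i=\sum_u\sqrt{M(u)H(u)}\;B\big(M(\cdot\mid u),H(\cdot\mid u)\big),
\end{equation}
where $u$ runs over histories of length $i-1$ with $M(u)H(u)>0$. By Step 2, $B_i\le B_{i-1}\sqrt{1-d_i^2}$. Iterating proves the lemma.
\end{IEEEproof}

\subsection{Instantiation for Mixed Texts}\label{sec:inst}

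\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:cancel}, Lemma \ref{lem} applies with $d_i=(1-r_i)\delta$ for $i\in I$ and $d_i=0$ otherwise. This is \eqref{eq:product}. Since $1-x\le e^{-x}$ and $(1-r)^2\ge1-2r$,
\[
1-\AUC(f^*)\le\tfrac12\exp\big(-\delta^2[(1-\alpha)n-2R]\big).
\]
Under \eqref{eq:n}, the right side is at most $e^{-\ell}=1-\epsilon$. Finally, as $1-\alpha\le1$ and $\delta\le1$, the right side of \eqref{eq:n} is at most $\ell/\gamma^2+2R/\gamma\le2N$.
\end{IEEEproof}

\subsection{Proof Analysis}\label{sec:analysis}

The proof is now complete. It involves no test statistic, threshold, tail bound, or quadratic inequality. The counting route needs these because it studies $M$ and $H$ separately, and so must control the running average $a_i(u)$ under each. In \eqref{eq:rec} both distributions see the same $u$, and the value of that average is irrelevant. We next consider three variants of the statement.

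\subsubsection{Validity for Hard Decisions}
Suppose the detector reports only whether $M(S)\ge H(S)$. Its $1-\AUC$ is the average of its two error probabilities, namely $\frac12\sum\min\{M,H\}\le\frac12B(M,H)$. The same proof gives \eqref{eq:n} with $2\ell$ in place of $\ell$, so $n\ge2N$ still suffices.

\subsubsection{Validity under Unknown Positions}
As in \cite{wu}, Theorem \ref{thm:main} fixes the set $I$ and uses one list of dependence parameters. The improvement over \eqref{eq:N} makes use of this, but \eqref{eq:N} itself needs neither convention.

\begin{theorem}[\textbf{Unknown Positions and Unequal Dependence}]\label{thm:hidden}
Let $M$ and $H$ be mixtures of distributions satisfying, respectively, the first and the second line of \eqref{eq:model}. Each component may have its own sequences, its own weights with $\sum_ir_i\le R$, and its own set $I$ of size $(1-\alpha)n$. Then $\AUC(f^*)\ge\epsilon$ whenever $n\ge2\ell/\gamma^2+4R/\gamma$, and in particular whenever $n\ge4N$.
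\end{theorem}

Part A of the Supplementary Material proves this by combining Step 1 with the sentence count of \cite{chak}. It includes randomly placed human-like sentences, as well as IID human text tested against dependent machine text.

\subsubsection{Necessity of the Bound}
The same three steps also give a converse.

\begin{theorem}[\textbf{Necessary Number of Sentences}]\label{thm:lower}
In the one-hot model of Section \ref{sec:model}, let $0<\delta<1$ and $b=B(m,h)\in(0,1)$. If $\AUC(f^*)\ge\epsilon$, then
\[
n\ge\frac{\ell-\ln4}{4(1-\alpha)\ln(1/b)} .
\]
Moreover, $n\ge cN$ for some $c>0$ depending only on $m,h,\alpha$.
\end{theorem}

See Part B of the Supplementary Material for the proof. This confirms the message of \cite{wu} that human-like sentences make detection harder. For $m=(\frac{1+\delta}2,\frac{1-\delta}2)$ and $h=(\frac{1-\delta}2,\frac{1+\delta}2)$ with $\delta^2\le\frac12$, we have $b^2=1-\delta^2$ and $\ln(1/b)\le\delta^2$. The first term of \eqref{eq:n} is therefore optimal up to an absolute constant for, say, $\epsilon\ge0.9$.

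The constant $c$ cannot be absolute. Take $\alpha=R=0$, $h=(1,0)$, and $m=(1-\delta,\delta)$. Then $B(M,H)^2=(1-\delta)^n$, so Step 1 shows that $n=\lceil\ell/\delta\rceil$ suffices. Here $N=\ell/\delta^2$, and $n/N\to0$ as $\delta\to0$.

\section{Conclusion}

In the dependence model of \cite{chak,wu}, the past pulls human and machine sentences toward the same running average. Comparing the two after a common history removes that pull, and the sentence complexity theorem reduces to a product of one-sentence affinities. The resulting proof is elementary and gives a smaller bound with explicit constants.

\section*{Supplementary Material}

\subsection*{A. Proof of Theorem \ref{thm:hidden}}

Let $Y_i=\mathbf 1[s_i\in A]-\frac12$, $W=\sum_iY_i$, and $w=n(h(A)-\frac12)$. By Cauchy--Schwarz,
\[
B(M,H)^2\le\E_M[e^{-\gamma W}]\;\E_H[e^{\gamma W}].
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, every text distribution satisfies
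\[
\E[e^{\pm\gamma Y_i}\mid u]\le\exp\big(\pm\gamma\,\E[Y_i\mid u]+\gamma^2/4\big).
\]
For single components, \eqref{eq:model} gives $M(A\mid u)\ge m_i(A)-r_i$ and $H(A\mid u)\le h(A)+r_i$. Also $\sum_im_i(A)=nh(A)+\gamma n$. Conditioning successively, we get
\begin{align*}
\E_M[e^{-\gamma W}]&\le\exp\big(-\gamma(w+\gamma n-R)+n\gamma^2/4\big),\\
\E_H[e^{\gamma W}]&\le\exp\big(\gamma(w+R)+n\gamma^2/4\big).
\end{align*}
These bounds do not depend on the component, so they hold for the mixtures. Step 1 now yields
\[
1-\AUC(f^*)\le\tfrac12\exp(-n\gamma^2/2+2\gamma R),
\]
which is at most $e^{-\ell}$ for the stated $n$.\hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{thm:lower}}

Fix a history $u$ of length $i-1$ with $M(u)H(u)>0$. Let $g$ be the empirical distribution of the earlier sentences in the sequence of $i$ (any distribution if there are none). Then $M(\cdot\mid u)=r_ig+(1-r_i)m_i$ and $H(\cdot\mid u)=r_ig+(1-r_i)h$. By Cauchy--Schwarz,
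\[
\sqrt{M(s\mid u)H(s\mid u)}\ge r_ig(s)+(1-r_i)\sqrt{m_i(s)h(s)} .
\]
So the conditional affinity is at least $b$ for $i\in I$, and equals $1$ otherwise. By \eqref{eq:rec}, $B(M,H)\ge b^{(1-\alpha)n}$.

Apply \eqref{eq:lecam} to $p=M\otimes H$ and $q=H\otimes M$, whose affinity is $B(M,H)^2$. Using $\sum\max\{p,q\}\le2$ and \eqref{eq:auc},
\[
b^{4(1-\alpha)n}\le B(M,H)^4\le4\big(1-\AUC(f^*)\big)\le4e^{-\ell}.
\]
Taking logarithms proves the first claim. It implies $\ell\le Kn$ with $K=\ln(4/b^4)$. Since also $R\le n$, we conclude that $N\le\big(K/\gamma^2+1/\gamma+\sqrt{K/\gamma^3}\big)\,n$.\hfill$\blacksquare$

\subsection*{C. Why an Arbitrary Embedding Is Not Enough}

Embed four sentences as $\pm1,\pm2\in\mathbb R$, and take $\alpha=0$ and $L=1$. Let $T_k=U\xi_k$, where the $\xi_k$ are independent uniform signs and $U\in\{1,2\}$ is drawn once, independently of the signs. Let $\Pr[U=2]$ be $3/4$ for the machine and $1/4$ for the human. Then $\delta=1/2$, and \eqref{eq:dep} holds for these real numbers with $\rho=0$, so $N=4\ell$. However, the likelihood ratio depends only on $U$, and $\AUC(f^*)=3/4$ for every $n$. Any proof of the theorem must therefore use more than \eqref{eq:dep} for an unspecified embedding.

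\end{document}
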